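# Exact Worst-Case Regions of Attraction in Learning with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can change the data on which it is later retrained. Dong, Zhang and Ratliff studied this feedback as a perturbed gradient flow. Near a local minimizer of the performative risk, they estimated a region of attraction, a transient response and an ultimate bound. We determine the optimal form of their theorem. Under weaker hypotheses, we give formulas for the largest excursion, the ultimate bound and the settling time to every intermediate radius. Under a compatibility condition on the curvature constants, all three formulas are exact in every dimension at least two, even for squared loss and Gaussian data. We then show that the condition number in the convergence exponent and in the ultimate bound can be replaced by a measure of the near-critical values of the risk. This measure is at most one for convex risks, and is bounded in terms of degree and dimension for polynomial risks.

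## 1 INTRODUCTION

Predictions often influence the population they describe. A learner who keeps retraining on the resulting data may settle near one of several outcomes. We would like to know which initializations are safe, how far the learner can stray, and how long settling takes.

We use the framework of Perdomo et al. (2020). A decision $x\in\mathbb R^d$ induces a distribution $\mathcal D(x)$. For a loss $\ell$, the decoupled risk and the performative risk are
$$R(x_1,x_2)=\mathbb E_{Z\sim\mathcal D(x_2)}[\ell(Z,x_1)],\qquad PR(x)=R(x,x).$$
Ignoring the distribution shift leads to the repeated gradient descent (RGD) flow
$$\dot x=-\nabla_{x_1}R(x,x).\tag{1}$$
Theorem 1 of Dong, Zhang and Ratliff (2023) bounds this flow near a local minimizer of $PR$. It assumes two-sided bounds on $PR$ and $|\nabla PR|$, and an upper bound on the neglected gradient $\nabla_{x_2}R$.

Informally, our results are as follows. Theorem 1 drops the upper bound on $|\nabla PR|$, certifies a larger region of attraction, and gives smaller transient and ultimate bounds. Theorem 2 shows that these bounds are exact, constants included. In particular, a periodic orbit can pass arbitrarily close to the minimizer and return to nearly our ultimate radius in every period. Theorem 3 identifies what makes the worst cases slow: the risk takes many different values at points where its gradient is small. When it does not, the condition number disappears from the convergence exponent and the ultimate bound.

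Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 studies the decrease of the risk, and Section 5 presents the theorems. Section 6 concludes. The appendices contain the longer proofs and a numerical comparison.

## 2 BACKGROUND

Perdomo et al. (2020) proved that retraining converges for strongly convex losses and weak feedback, and bounded the distance between stable and optimal points. Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023) analyzed stochastic versions. More recently, Farina and Perdomo (2026) obtained stability guarantees for mixtures of models. Our question is the local one of Dong, Zhang and Ratliff (2023), in which the loss need not be convex.

Perturbed gradient flows are also studied through input-to-state stability (Sontag, 2022; Cui, Jiang and Sontag, 2024). These works, like that of Dong, Zhang and Ratliff, use sublevel sets of the objective in the manner of Khalil (2002). A careful application of that method already weakens the hypotheses of the original theorem. We record the outcome in Section 4 and use it as our benchmark.

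Bolte, Le, Moulines and Pauwels (2024) show that the limiting objective values of a biased flow are near-critical values. They deduce distance bounds for small errors, with constants depending on the function. The first part of Theorem 3 builds on their observation. For polynomials we use the quantitative Sard theorem of Yomdin (1983). D'Acunto and Kurdyka (2006) give related uniform bounds on the length of unperturbed polynomial gradient trajectories.

Several of our tools have classical origins. Proposition 2 combines the energy-dissipation identity for gradient flows (Ambrosio, Gigli and Savaré, 2008) with Łojasiewicz's idea of bounding length by decrease in value. The zigzags in Appendix B are an elementary form of corrugation (Gromov, 1986), and climbing along nearly critical points goes back to Whitney (1935).

## 3 RISKS, FLOWS, AND PERTURBATIONS

Let $R$ be continuously differentiable. Translate the local minimizer of interest to the origin, and set
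$$V(x)=PR(x)-PR(0),\qquad g(x)=\nabla_{x_2}R(x,x).$$
Then (1) reads $\dot x=-\nabla V(x)+g(x)$. A **trajectory** is any forward maximal solution; uniqueness is not needed. We write $\dot V$ for the derivative of $V$ along it, and $z_+=\max\{z,0\}$.

### 3.1 EXAMPLES

Gaussian mean estimation already produces every pair $(V,g)$ that we will need.

**Proposition 1 (Squared loss and Gaussian data).** *Let $V\ge0$ and $g$ be smooth on $\mathbb R^d$, with $V(0)=0$. Suppose $F=\nabla V-g$ satisfies $|F|^2\le L(1+V)$ for some $L>0$. Then $(V,g)$ arises from the loss $\ell(z,x)=\frac L2|z-x|^2$ and a smooth family of Gaussian distributions.*

*Proof.* Give $\mathcal D(x)$ mean $x-F(x)/L$ and covariance
$$\frac{2}{Ld}\Big(1+V(x)-\frac{|F(x)|^2}{2L}\Big)I\succ0.$$
Then $R(x_1,x_2)=1+V(x_2)+\langle F(x_2),x_1-x_2\rangle+\frac L2|x_1-x_2|^2$. Hence $PR=1+V$ and $\nabla_{x_2}R(x,x)=g(x)$. ∎

## 4 ANALYSIS OF THE RISK ALONG TRAJECTORIES

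**Assumption 1 (Curvature and perturbation size).** *There are constants $0<c_1<c_2$, $c_3>0$, $r\in(0,\infty]$ and $\epsilon,\delta_1,\delta_2\ge0$, with $\epsilon+\delta_2>0$, such that on $U=\{|x|\le r\}$,*
$$c_1|x|^2\le V(x)\le c_2|x|^2,\qquad|\nabla V(x)|\ge a(|x|),\qquad|g(x)|\le e(|x|),$$
*where $a(u)=(c_3u-\delta_1)_+$ and $e(u)=\epsilon u+\delta_2$.*

Dong, Zhang and Ratliff take $\delta_1=\delta_2=\delta$. They also assume $|\nabla V|\le c_4|x|+\delta$ and $\epsilon<c_3^2/c_4$. For small $\delta$ and $\theta\in(0,1)$, they show that trajectories with $|x(0)|\le\sqrt{c_1/c_2}\,r$ approach, at rate $\theta(c_3^2-c_4\epsilon)/(2c_2)$, the ball of radius
$$\sqrt{\frac{c_2}{c_1}}\max\Big\{\frac{\delta(c_4+2c_3+\epsilon)}{(1-\theta)(c_3^2-c_4\epsilon)},\frac{\delta}{c_3}\Big\}.\tag{2}$$

For $\epsilon<c_3$, define
$$\mu=\frac{\delta_1+\delta_2}{c_3-\epsilon},\qquad\sigma=\sqrt{c_3^2-\epsilon^2},\qquad\Lambda=a(a-e),\qquad w=\sqrt{(a^2-e^2)_+}.$$
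We have $a<e$ on $(0,\mu)$ and $a>e$ on $(\mu,\infty)$. On the latter interval, $\Lambda$ is positive and increasing.

The standard estimate $-\dot V\ge|\nabla V|(|\nabla V|-|g|)$ gives $-\dot V\ge\Lambda(|x|)$ when $|x|>\mu$. The sublevel-set method therefore yields the overshoot factor $\sqrt{c_2/c_1}$ and the ultimate bound $\sqrt{c_2/c_1}\,\mu$, for every $\epsilon<c_3$. We regard this benchmark as known.

To improve it, we charge the decrease of $V$ for both elapsed time and distance traveled. For $u>\mu$ and $E\ge0$, define the following functions of $u$:
$$s_E=\max\Big\{a-e,\sqrt{(w^2-2E)_+}\Big\},\qquad q_E=\frac{w^2+s_E^2}{2s_E},\qquad P_E=q_E-\frac E{s_E}.$$
Since $a-e\le s_E\le w$, we have $w\le q_E\le a$.

**Proposition 2 (Dissipation).** *Suppose Assumption 1 holds with $\epsilon<c_3$. If $u=|x|\in(\mu,r]$ and $0\le E\le\Lambda(u)$, then*
$$-\dot V\ge E+P_E(u)|\dot x|.\tag{3}$$
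*In this range $P_E(u)\ge0$. Moreover, $P_0=w$, $P_{\Lambda(u)}(u)=0$ and $\partial_EP_E=-1/s_E$.*

*Proof.* Put $s=|\dot x|$, so that $s\ge a-e$. Squaring $g=\dot x+\nabla V$ gives
$$-2\dot V=|\nabla V|^2-|g|^2+s^2\ge w^2+s^2.$$
On $s\ge a-e$, the function $(w^2+s^2-2E)/(2s)$ is minimized at $s_E$, with value $P_E$. This proves (3). Explicitly, $P_E=\sqrt{w^2-2E}$ if $E\le e(a-e)$, and $P_E=a-E/(a-e)$ otherwise. The other claims follow from these expressions. ∎

Our last theorem uses one more feature of the risk. Let $S(u,\xi)=\{x\in U:|x|\le u,\ |\nabla V(x)|\le\xi\}$. Define the **near-critical index**
$$N=\sup\Big\{\frac{\operatorname{Leb}V(S(u,\xi))}{u\xi}:u>0,\ \xi>0,\ \xi\ge\delta_2\Big\},$$
where Leb is Lebesgue measure on $\mathbb R$.

**Proposition 3 (Bounds on the index).** *Under Assumption 1:*

1. *If $\delta_1\le\delta_2$, then $N\le2c_2/c_3$.*
2. *If $\langle\nabla V(x),x\rangle\ge V(x)$ on $U$, in particular if $V$ is convex there, then $N\le1$.*
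3. *If $d=1$, then $N\le2$.*
4. *If $V$ is a polynomial of degree $n$, then $N\le N_0(d,n)$, a constant depending only on $d$ and $n$.*

*Proof.* Let $x\in S=S(u,\xi)$. In case 1, $|x|\le2\xi/c_3$, so $0\le V(x)\le2c_2u\xi/c_3$. In case 2, $0\le V(x)\le u\xi$. In case 3, $\operatorname{Leb}V(S)\le\int_S|V'|\le2u\xi$.

Case 4 is the polynomial quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004). It states that the values of a degree-$n$ polynomial, at those points of a ball of radius $u$ where its gradient has norm at most $\xi$, can be covered by $N_0(d,n)$ intervals of length $u\xi$. ∎

## 5 ANALYSIS OF THE REPEATED GRADIENT DESCENT FLOW

Let $\Phi(u)=\int_0^uw$. For $u\ge\mu$, define $M(u)\ge0$ by
$$c_1M(u)^2+\Phi(M(u))=c_2u^2+\Phi(u).\tag{4}$$
The function $M$ is continuous and strictly increasing, and $M(u)>u$ when $u>0$. Since $0<w(u)\le c_3u$ for $u>\mu$,
$$\sqrt{\frac{2c_2+c_3}{2c_1+c_3}}\,u\le M(u)<\sqrt{\frac{c_2}{c_1}}\,u\qquad(u>0).\tag{5}$$

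For $\rho>\mu$ and $M(\mu)<y\le M(\rho)$, define
$$T(\rho,y)=\max_{m,E}\Big\{\int_m^\rho\frac{2c_2u}{\Lambda(u)}\,du+\int_m^y\frac{du}{s_E(u)}\Big\},\tag{6}$$
where the maximum is over
$$\mu<m\le\min\{\rho,y\},\qquad0\le E\le\Lambda(m),\qquad c_2m^2-c_1y^2=\int_m^yq_E(u)\,du.\tag{7}$$
Appendix A shows that the maximum exists. The formula describes the slowest trajectory. It drifts inward to radius $m$ while its risk is as high as allowed. It then spends that risk on moving outward to radius $y$, at speed $s_E$.

**Theorem 1 (Excursion, settling time and ultimate bound).** *Suppose Assumption 1 holds with $\epsilon<c_3$. Let $\rho\ge\mu$ satisfy $M(\rho)<r$. Every trajectory with $|x(0)|\le\rho$ exists for all $t\ge0$ and satisfies:*

1. *$|x(t)|\le M(\rho)$ for all $t\ge0$.*
2. *If $M(\mu)<y\le M(\rho)$, then $|x(t)|<y$ for all $t>T(\rho,y)$.*
3. *$\limsup_{t\to\infty}|x(t)|\le M(\mu)$.*

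*Proof.* See Appendix A. ∎

By (5), the region of attraction is strictly larger than the benchmark's, and the ultimate bound is strictly smaller when $\mu>0$. For $c_3\le2c_1$, these gains are at most a factor $\sqrt2$. The gain over (2) is unbounded. Indeed, if $c_4\ge c_3$, then $c_3^2-c_4\epsilon\le c_3(c_3-\epsilon)$, so (2) is at least $(1+c_4/(2c_3))M(\mu)$.

The settling time also improves on the benchmark:
$$T(\rho,y)<\int_{y\sqrt{c_1/c_2}}^{\rho}\frac{2c_2u}{\Lambda(u)}\,du\qquad\text{whenever }y\sqrt{c_1/c_2}>\mu.\tag{8}$$
To see this, substitute $c_2b^2=c_2m^2-\int_m^uq_E$ in the second integral of (6), and use $q_E(u)s_E(u)\ge\Lambda(u)>\Lambda(b)$ for $u>m$.

**Corollary 1 (Vanishing perturbations).** *Suppose Assumption 1 holds with $\delta_1=\delta_2=0$ and $\epsilon<c_3$. Put*
$$K=\sqrt{\frac{2c_2+\sigma}{2c_1+\sigma}},\qquad\lambda=\frac{c_3(c_3-\epsilon)}{2c_2}.$$
*If $|x(0)|<r/K$, then $|x(t)|\le\min\{K,\sqrt{c_2/c_1}\exp(-\lambda t)\}\,|x(0)|$.*

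*Proof.* Here $\mu=0$, $M(u)=Ku$ and $\Lambda(u)=2c_2\lambda u^2$. Apply Theorem 1 and (8). ∎

### 5.1 Optimality

Call a problem **Gaussian** if it has the form in Proposition 1. In particular, its loss is strongly convex and its flow is smooth.

**Theorem 2 (Exactness).** *Fix $d\ge2$ and constants as in Assumption 1, with $c_3\le2c_1$. Let $\eta>0$. Each of the following occurs in some Gaussian problem satisfying Assumption 1 on all of $\mathbb R^d$.*

1. *Given $\epsilon<c_3$, $\rho>\mu$ and $M(\mu)<y\le M(\rho)$, a trajectory with $|x(0)|=\rho$ has $|x(t)|\ge y-\eta$ at some time $t\ge T(\rho,y)-\eta$.*
2. *Given $\epsilon<c_3$ and $\mu>0$, a periodic trajectory has $\min|x|\le\eta$ and $\max|x|\ge M(\mu)-\eta$.*
3. *Given $\epsilon\ge c_3$, there is an equilibrium at any prescribed positive distance from the origin.*

*If $c_3<2c_1$, these problems can also be chosen to satisfy $|\nabla V(x)|\le\bar c_4|x|$, where*
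$$\bar c_4=2c_2+(2c_2+c_3)\max\Big\{\sqrt2,\frac{2c_1}{\sqrt{4c_1^2-c_3^2}}\Big\}.$$

*Proof.* See Appendix B. ∎

Thus any continuous nonincreasing bound $B(t)$ on $|x(t)|$, valid for all such problems and all $|x(0)|\le\rho$, has $B(T(\rho,y))\ge y$. If $M(\rho)>r$, some trajectory leaves $U$, beyond which nothing is assumed. The certified radius therefore cannot be enlarged. In Corollary 1 the exponent is optimal too, since $T(\rho,y)\ge\lambda^{-1}\log(\rho/y)$ for $y\le\rho$.

Restoring the hypothesis involving $c_4$ permits no improvement once $c_4\ge\bar c_4$. For $c_3\le\sqrt2c_1$, we have $\bar c_4<7c_2$.

The condition $c_3\le2c_1$ loses nothing when $r=\infty$ and $\delta_1=0$. In that case, integrating $-\dot V\ge c_3|x||\dot x|$ along the unperturbed gradient flow gives $V\ge c_3|x|^2/2$.

### 5.2 Removing the condition number

The worst-case bounds deteriorate as $c_2$ grows. The next result shows that the long-run deterioration is governed by $N$.

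**Theorem 3 (Bounds from near-critical values).** *Under the hypotheses of Theorem 1, suppose $N<\infty$. Then*
$$\limsup_{t\to\infty}|x(t)|\le\mu\Big(1+\sqrt{Nc_3/\sigma}\Big).\tag{9}$$
*Moreover, if $y>0$ and $2\mu\le y\le\rho$, then*
$$|x(t)|\le M(y)\qquad\text{for all }t\ge\frac{16N}{c_3-\epsilon}\Big\lceil\log_2\frac{M(\rho)}y\Big\rceil.\tag{10}$$

*Proof.* For (9), Theorem 1 lets us assume $\mu>0$. Let $v_-$ and $v_+$ be the lower and upper limits of $V(x(t))$. Each level in $(v_-,v_+)$ is reached from below, hence at a time when $\dot V\ge0$. At that time $|\nabla V|\le|g|$, which forces $x\in S(\mu,e(\mu))$. Since $e(\mu)=a(\mu)\le c_3\mu$,
$$v_+-v_-\le Nc_3\mu^2.$$

Also $\liminf|x(t)|\le\mu$, since otherwise $\dot V$ would eventually stay below a negative constant. Suppose $z=\limsup|x(t)|>\mu$, and fix $\mu<u_1<u_2<z$. At arbitrarily late times, the trajectory travels from radius $u_1$ to $u_2$ and back, within $\{|x|\ge u_1\}$. By (3) with $E=0$, each such trip lowers $V$ by at least $2(\Phi(u_2)-\Phi(u_1))$. Letting $u_1\downarrow\mu$ and $u_2\uparrow z$ gives $2\Phi(z)\le v_+-v_-$. Finally, $w(u)\ge\sigma(u-\mu)$ for $u\ge\mu$, so $\sigma(z-\mu)^2\le Nc_3\mu^2$. This proves (9).

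For (10), consider times before the trajectory first reaches $\{|x|\le y\}$. During this period $\dot V<0$. Fix a shell $u<|x|\le2u$ with $u\ge y$, and put $\omega=1-e(u)/a(u)$. The ratio $e/a$ is nonincreasing beyond $\mu$, so $-\dot V\ge\omega|\nabla V|^2$ in the shell.

For $j\ge0$, let $J_j$ be the set of these times at which $x$ is in the shell and $2^ja(u)\le|\nabla V|<2^{j+1}a(u)$. Changing variables from time to $V$ gives
$$\omega\,4^ja(u)^2\operatorname{Leb}J_j\le\operatorname{Leb}V\big(S(2u,2^{j+1}a(u))\big)\le2^{j+2}Nu\,a(u).$$
Summing over $j$, the time spent in the shell is at most
$$\frac{8Nu}{a(u)-e(u)}\le\frac{16N}{c_3-\epsilon},$$
because $u\ge2\mu$. The region $y<|x|\le M(\rho)$ is covered by $\lceil\log_2(M(\rho)/y)\rceil$ shells. Once $|x|\le y$, Theorem 1 keeps $|x|\le M(y)$. ∎

In the setting of Corollary 1, (10) gives
$$|x(t)|\le2K^2\,2^{-(c_3-\epsilon)t/(16N)}|x(0)|.$$
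For convex risks, and for polynomial risks of fixed degree and dimension, this exponent and the radius (9) can be bounded without reference to $c_1$ or $c_2$. Both improve on the benchmark by unbounded factors as $c_2\to\infty$.

The powers of $N$ are optimal. Take $c_1=c_3=1$, $\epsilon=1/2$ and $\delta_1=0$, so that $N\le2c_2$. By Theorem 2, the worst-case exponent for $\delta_2=0$ is $1/(4c_2)$. For $\delta_2>0$, the worst-case ultimate radius is at least $\sqrt{2c_2/3}\,\mu$, by (5).

## 6 CLOSING REMARKS

We found the exact worst-case region of attraction, settling time and ultimate bound for the RGD flow under local curvature bounds. We also showed that the dependence of the exponent and the ultimate bound on the condition number comes from near-critical values of the risk.

The upper bounds hold in every dimension and for all constants with $\epsilon<c_3$. We do not claim exactness when $d=1$, when $c_3>2c_1$, or under an additional gradient bound with $c_4<\bar c_4$. Exact bounds for stochastic updates with a fixed step size are a natural next question.

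## A PROOF OF THEOREM 1

**Excursion.** Let $W=V(x)+\Phi(|x|)$, and work first within $U$. If $|x|\le\mu$, then $W\le c_2\mu^2$. If $|x|>\mu$, then (3) with $E=0$ gives $\dot W\le0$. Hence
$$c_1|x(t)|^2+\Phi(|x(t)|)\le W(t)\le\max\{W(0),c_2\mu^2\}\le c_2\rho^2+\Phi(\rho).$$
Thus $|x(t)|\le M(\rho)<r$. The trajectory stays in a compact subset of the interior of $U$, so it exists for all time. This proves part 1.

**The maximum in (6) exists.** Write
$$I(m)=\int_m^\rho\frac{2c_2u}{\Lambda(u)}\,du,\qquad\tau(m,E)=I(m)+\int_m^y\frac{du}{s_E},\qquad\Delta(m,E)=c_2m^2-c_1y^2-\int_m^yq_E.$$
Since $q_E\ge w$, equation (4) shows that
$$\Delta(m,E)<0\quad\text{whenever }M(m)<y.\tag{11}$$
Every pair satisfying (7) therefore has $m\ge M^{-1}(y)>\mu$, so the feasible set is compact. It contains $(M^{-1}(y),0)$, because $q_0=w$. The function $\tau$ is continuous on it.

**An inequality for every $E$.** Suppose $|x(t)|\ge y$. We must show $t\le T(\rho,y)$. While $|x|\ge y$ we have $\dot V\le-\Lambda(y)<0$, so this cannot last forever. Increasing $t$ if necessary, assume $|x(t)|=y$.

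Let $m=\min_{[0,t]}|x|$, attained at time $t_2$. Then $m\le\min\{\rho,y\}$. Also $m>\mu$, since otherwise part 1, restarted at $t_2$, would give $|x(t)|\le M(\mu)$.

Let $t_1\le t_2$ be the first time at which $V\le c_2m^2$. Before $t_1$, the quantity $b=\sqrt{V/c_2}$ satisfies $m<b\le|x|$, and hence $2c_2b\dot b\le-\Lambda(b)$. As $b(0)\le\rho$, we obtain $t_1\le I(m)$.

Now integrate (3) over $[t_1,t]$, with $0\le E\le\Lambda(m)$. During this interval the radius passes from $m$ to $y$, and $P_E\ge0$ throughout. Therefore
$$c_2m^2-c_1y^2\ge E\,(t-I(m))+\int_m^yP_E.$$
Equivalently,
$$E\,(t-\tau(m,E))\le\Delta(m,E)\qquad(0\le E\le\Lambda(m)).\tag{12}$$

**Case 1: $\Delta(m,\Lambda(m))<0$.** By (12), $\Delta(m,0)\ge0$. Let $E_0$ be the largest zero of $\Delta(m,\cdot)$ in $[0,\Lambda(m)]$. For $E_0<E\le\Lambda(m)$, (12) gives $t<\tau(m,E)$. Letting $E\downarrow E_0$ yields $t\le\tau(m,E_0)\le T(\rho,y)$.

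**Case 2: $\Delta(m,\Lambda(m))\ge0$.** For $z\in(\mu,m]$, put
$$G(z)=\tau(z,\Lambda(z))+\frac{\Delta(z,\Lambda(z))}{\Lambda(z)}=I(z)+\frac{c_2z^2-c_1y^2-\int_z^yP_{\Lambda(z)}(u)\,du}{\Lambda(z)}.$$
By (12), $t\le G(m)$. Differentiating, and using $P_{\Lambda(z)}(z)=0$ and $\partial_EP_E=-1/s_E$, gives
$$G'(z)=-\frac{\Lambda'(z)}{\Lambda(z)^2}\,\Delta(z,\Lambda(z)).$$
By (11), $\Delta(z,\Lambda(z))$ is negative near $\mu$. Let $z_0$ be its largest zero in $(\mu,m]$. Then $G$ is nonincreasing on $[z_0,m]$, so
$$t\le G(z_0)=\tau(z_0,\Lambda(z_0))\le T(\rho,y).$$

This proves part 2. Part 3 follows by letting $y\downarrow M(\mu)$, or from part 1 if $\rho=\mu$. ∎

## B PROOF OF THEOREM 2

We construct $V$ and $g$ in the plane. Assume $\epsilon<c_3$ until part 3. Call a smooth function $V$ **strict**, with constant $c_4$, if for all $x\ne0$,
$$c_1|x|^2<V(x)<c_2|x|^2,\qquad a(|x|)<|\nabla V(x)|<c_4|x|.$$
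The **slope** of a unit vector $\mathbf t$ at $x$ is $q=-\langle\nabla V(x),\mathbf t\rangle$, so descent has positive slope. The vector is **admissible** if
$$q>w(|x|),\qquad\text{or}\qquad|x|<\mu\ \text{ and }\ q>-e(|x|).$$
All curves below are compact, oriented and avoid the origin.

For $\gamma>0$, fix a smooth $\chi_\gamma:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\gamma,\infty)$, and satisfies $|u\chi_\gamma'(u)|\le\gamma$. A slowly varying function of $\log u$ has these properties.

### B.1 Turning curves into trajectories

**Lemma 1 (Flattening).** *Let $V$ be strict, and let $\Gamma$ be a nonzero point or a smooth embedded arc or loop. Let $\nu$ be the component of $\nabla V$ normal to $\Gamma$; for a point, $\nu=\nabla V$. Suppose $\beta:\Gamma\to(0,1)$ is smooth and $p=\nabla V-\beta\nu$ satisfies $|p|>a$.*

*Then there is a strict $\tilde V$, with the same $c_4$, such that $\tilde V=V$ and $\nabla\tilde V=p$ on $\Gamma$. It agrees with $V$ outside an arbitrarily small neighborhood of $\Gamma$. If $\Gamma$ is a point, $\nabla\tilde V(x)$ can be kept uniformly as close as desired to the segment $[0,\nabla V(x)]$.*

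*Proof.* If $\Gamma$ is an arc, prolong it slightly and cut off $\beta$ so that it vanishes near the new ends. Decreasing $\beta$ preserves $|p|>a$. Let $\pi$ be the nearest-point projection onto $\Gamma$. For small $\gamma$, set
$$\tilde V(x)=V(x)-\chi_\gamma(|x-\pi x|)\,\langle(\beta\nu)(\pi x),x-\pi x\rangle.$$
The inner product vanishes on $\Gamma$ and has gradient $\beta\nu$ there. Thus, within distance $\gamma$ of $\Gamma$,
$$\tilde V=V+O(\gamma),\qquad\nabla\tilde V(x)=\nabla V(\pi x)-\chi_\gamma(|x-\pi x|)\,(\beta\nu)(\pi x)+O(\gamma).$$
The main term of the gradient has norm between $|p(\pi x)|$ and $|\nabla V(\pi x)|$. By compactness, all the claims hold for small $\gamma$. ∎

**Lemma 2 (Realization).** *Let $V$ be strict, and let $\Gamma$ be a smooth embedded arc or loop with admissible tangents. There are a strict $\tilde V$, with the same $c_4$, and a smooth $g$ with $|g(x)|\le e(|x|)$, such that a solution of $\dot x=-\nabla\tilde V+g$ traverses $\Gamma$. If $\Gamma\subset\{|x|>\mu\}$, its speed can be made uniformly as close as desired to*
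$$\underline s=q-\sqrt{e^2-(a^2-q^2)_+}>0.$$

*Proof.* At each point of $\Gamma$, consider the speeds $s>0$ satisfying
$$(s-q)^2+(a^2-q^2)_+<e^2.\tag{13}$$
They form a nonempty interval. If $q>w$, we may take $s=q$. Otherwise $a<e$ and $-e<q\le0$, and any small $s$ works. Since (13) is an open condition, a partition of unity gives a smooth choice of $s$. Outside the ball of radius $\mu$, the interval has left endpoint $\underline s$, and we can choose $s$ close to it.

Next choose $\beta\in(0,1)$ such that
$$a^2-q^2<(1-\beta)^2|\nu|^2<e^2-(s-q)^2.$$
This is possible by (13) and $q^2+|\nu|^2>a^2$. Again the choices form an interval, so $\beta$ can be taken smooth.

Apply Lemma 1. On $\Gamma$, put
$$g=s\mathbf t+\nabla\tilde V=(s-q)\mathbf t+(1-\beta)\nu.$$
Then $|g|<e$ and $-\nabla\tilde V+g=s\mathbf t$. Extend $g$ smoothly to a neighborhood on which $|g|<e$, and multiply by a cutoff. ∎

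**Lemma 3 (Zigzags).** *Suppose a smooth arc has nowhere vanishing slope $q$. Let $q_1$ be continuous on the arc, with $0<q_1/q<1$. There are polygonal arcs with the same endpoints that converge uniformly to it, with slopes converging uniformly to $q_1$.*

*Proof.* At each point of the arc, exactly two unit vectors have slope $q_1$. The tangent lies in the interior of the convex cone that they span. Subdivide the arc finely. By compactness, each chord is a positive combination of the two vectors at its initial point. Replace it by the corresponding two segments. Their total length is at most $|\nabla V|/|q_1|$ times that of the chord. The claim follows from the continuity of $\nabla V$ and $q_1$. ∎

Fine zigzags are embedded, since $V$ is strictly monotone along them.

We will also round corners. If the two one-sided tangents are not opposite, the curve is locally a graph over their bisector. Smoothing this graph in a small neighborhood preserves embeddedness. The new tangents are arbitrarily close to normalized convex combinations of the old ones. In particular, if both sides have slope greater than $w$, so does the rounded curve.

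### B.2 The underlying risk

**Lemma 4.** *Let $c_1<c_1'<c_2'<c_2$ and $0<u_0<m<y'$. Let $q$ be smooth on $[m,y']$, with $0<q(u)<c_3u$ and*
$$c_2'm^2-c_1'y'^2=\int_m^{y'}q.\tag{14}$$
*There are a strict $V$ and a smooth embedding $X:[u_0,\infty)\times[c_1',c_2']\to\mathbb R^2$ such that:*

1. *$|X(u,z)|=u$ and $V(X(u,z))=zu^2$.*
2. *Each curve $z=\mathrm{const}$, directed inward, has slope greater than $c_3u$.*
3. *The segment from $X(m,c_2')$ to $X(y',c_1')$ is radial and has slope $q(u)$.*

*If $c_3<2c_1$, one can take $c_4=\bar c_4$.*

*Proof.* Put $A=2c_2+c_3$ and $k(u)=u^{-2}(c_2'm^2-\int_m^uq)$. On $[m,y']$, the function $k$ decreases from $c_2'$ to $c_1'$, and $|uk'|=q/u+2k<A$. Extend $k$ smoothly to $(0,\infty)$, constant near zero and infinity, keeping $|uk'|<A$.

Fix $c_1''\in(c_1,c_1')$. Choose $H\ge A$ with
$$2c_1''>c_3\sqrt{1+A^2/H^2}.$$
Choose a smooth $2\pi$-periodic $h$ with $c_1''\le h<c_2$ and $|h'|\le H$, such that $h(\phi)=H\phi$ whenever $H\phi\in[c_1',c_2']$. This is possible because $(c_2-c_1)/H<1/2$. In polar coordinates $(u,\vartheta)$, set
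$$V=u^2h\big(\vartheta+k(u)/H\big).$$
With $\kappa=uk'/H$, the gradient in the polar frame is $u(2h+\kappa h',h')$. Its component along $(1,-\kappa)/\sqrt{1+\kappa^2}$ is
$$\frac{2hu}{\sqrt{1+\kappa^2}}>c_3u.$$
Its norm is less than $c_4u$, where $c_4=2c_2+\sqrt{H^2+A^2}$. If $c_3<2c_1$, the choice $H=A\max\{1,c_3/\sqrt{4c_1^2-c_3^2}\}$ gives $c_4=\bar c_4$.

Let $X(u,z)$ have radius $u$ and angle $(z-k(u))/H$. Then $\partial_uX=(1,-\kappa)$ in the polar frame, which gives properties 1 and 2. On the ray $\vartheta=0$ with $m\le u\le y'$, we have $V=u^2k(u)$. This gives property 3.

It remains to smooth $V$ at the origin. Take $\gamma<u_0$ so small that $k$ is constant on $(0,\gamma]$, and replace $h$ by $\tilde h=(1-\chi_\gamma(u))h+\chi_\gamma(u)c_1'$. For $u\le\gamma$, the radial derivative is $u(2\tilde h+O(\gamma))$ and the angular component has size at most $uH$. Thus $V$ is strict for small $\gamma$, and equals $c_1'|x|^2$ near zero. ∎

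### B.3 The three constructions

**Part 1.** Let $(m,E)$ attain (6). Condition (7) forces $m<y$. Since $w\le q_E\le a$ and $w<a$, we can approximate $q_E$ uniformly on $[m,y+1]$ by a smooth $q$ with $w<q<a$. Take $c_i'$ close to $c_i$. By strict monotonicity in $y'$, equation (14) has a solution $y'$ close to $y$. Apply Lemma 4.

Follow $z=c_2'$ inward from radius $\rho$ to $m$, and then follow the radial segment out to $y'$. The first piece is absent if $m=\rho$. Otherwise its slope exceeds $a$, and Lemma 3 replaces it by a zigzag with slope close to $a$. For a fine zigzag, the whole curve lies in $\{|x|>\mu\}$ and has slope greater than $w$. It is embedded because $V$ strictly decreases along it.

We compute its travel time at speed $\underline s$. At slope $a$, we have $\underline s=a-e$. Parametrize the zigzag by the value $v$ of $V$. The rate of decrease of $V$ then converges uniformly to $\Lambda(\sqrt{v/c_2'})$, so the time on this piece converges to
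$$\int_m^\rho\frac{2c_2'u}{\Lambda(u)}\,du.$$
On the radial segment, $\underline s=q-\sqrt{q^2-w^2}$, which equals $s_E$ when $q=q_E$. The total time is therefore as close to $T(\rho,y)$ as desired.

Round the finitely many corners, removing an arbitrarily small part of this time. Lemma 2 gives the required trajectory.

**Part 2.** Take $m<\mu$ close to $\mu$, and $c_i'$ close to $c_i$. On $[m,M(\mu)+1]$, choose a smooth $q$ uniformly close to $w$, with $w<q<c_3u$. By (4), equation (14) has a solution $y'$ close to $M(\mu)$. Apply Lemma 4 with $u_0<\min\{m,\eta/2\}$. Consider two arcs.

- The descending arc follows the radial segment from $X(m,c_2')$ to $X(y',c_1')$, and then follows $z=c_1'$ inward to $X(u_0,c_1')$. Its slope exceeds $w$ and has a positive minimum.
- The ascending arc is the image under $X$ of the straight segment from $(u_0,c_1')$ to $(m,c_2')$. It lies in $\{|x|\le m\}$ and has strictly negative slope.

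These arcs meet only at their endpoints. By Lemma 3, replace the ascending arc by a zigzag in $\{|x|<\mu\}$ with slope close to $-q_0$. Here $q_0>0$ is smaller than $e(u_0)$ and smaller than the absolute slope at every point of both arcs.

Parametrize the descending arc and the zigzag by $V\in[c_1'u_0^2,c_2'm^2]$. For a fine zigzag, they meet only at levels near the ends of this interval. Keep their portions between the nearest meeting levels on either side of $c_1'y'^2$. This gives a simple closed curve with admissible tangents. It reaches radius $y'$ and comes within distance less than $\eta$ of the origin.

No corner has opposite tangents. Within each arc the slopes have the same sign, and at the two junctions their absolute values differ.

Round the corner at radius $y'$, where both slopes exceed $w$. Every other corner lies in $\{0<|x|<\mu\}$, where $a<e$. At each of them, apply Lemma 1 in a small disc to obtain $a<|\nabla V|<e$ at the corner. The last assertion of that lemma keeps the slope above $-e$ along the curve. Every direction is now admissible near these corners, so we can round them too. Lemma 2 turns the resulting loop into a periodic orbit.

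**Part 3.** Let $u_1>0$ be the prescribed distance and $c=(c_1+c_2)/2$. Choose a smooth bump $\psi$, with values in $[0,1]$ and $\psi(u_1)=1$. Set
$$V(x)=\int_0^{|x|}\big(2c-(2c-c_3)\psi(u)\big)u\,du,\qquad g(x)=c_3x.$$
If the bump is narrow, Assumption 1 holds and $|\nabla V|\le2c|x|$. Every point with $|x|=u_1$ is an equilibrium.

**Higher dimensions and Gaussian form.** For $d>2$, use $V(x)+c|x'|^2$ and $(g(x),0)$ on $\mathbb R^2\times\mathbb R^{d-2}$, with $c=(c_1+c_2)/2$. The plane $x'=0$ is invariant. The gradient has norm at least
$$\sqrt{a(|x|)^2+c_3^2|x'|^2}\ge c_3|(x,x')|-\delta_1,$$
and the other bounds are immediate.

In all cases $\nabla V-g$ grows at most linearly, while $V\ge c_1|x|^2$. Proposition 1 therefore supplies a Gaussian problem. ∎

## C NUMERICAL EXAMPLE

Take $c_1=c_3=1$, $c_2=100$ and $c_4=500$. Since $\bar c_4\approx484.3$, Theorem 2 applies even under the full curvature assumption of Dong, Zhang and Ratliff.

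The table evaluates the bounds as $\epsilon\downarrow0$, with the most favorable $\theta$ in each entry. The last column uses $\delta_1=\delta_2=\delta$. The two preceding columns use $\delta=0$.

| Result | Allowed $\epsilon$ | Attraction radius | Exponent | Ultimate radius |
|---|---|---|---|---|
| Dong, Zhang and Ratliff | $<0.002$ | $0.100\,r$ | $0.005$ | $5020\,\delta$ |
| Sublevel-set benchmark | $<1$ | $0.100\,r$ | $0.005$ | $20\,\delta$ |
| Theorem 1 (exact) | $<1$ | $0.122\,r$ | $0.005$ | $16.7\,\delta$ |
| Theorems 1 and 3, convex risk | $<1$ | $0.122\,r$ | $0.043$ | $4\,\delta$ |
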